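\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb}

\newenvironment{proof}{\noindent{\bf Proof.}}{\hfill$\Box$\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\whp}{\textit{whp}}
\newcommand{\p}[1]{\medskip\noindent{\bf #1}}
\newcommand{\Fav}{$\mathcal{F}_{av}$}
\newcommand{\Fmj}{$\mathcal{F}_{mj}$}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\tT}{\widetilde{\Theta}}
\newcommand{\poll}{\textsc{poll}}
\newcommand{\relay}{\textsc{relay}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\tr}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Technical Report: The Price of a Static Byzantine Majority\\
in Decentralized Network Supercomputing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In decentralized network supercomputing, $n$ undependable processors with no master must all learn the results of $t\ge n$ tasks. This paper studies the \emph{effort} (work plus messages) that the honest processors must spend when other processors are Byzantine. The system is synchronous and has no shared randomness or trusted setup. The adversary chooses the faults in advance and sees all messages, and messages are counted regardless of their length. We show that, up to polylogarithmic factors, the optimal effort is $t$ for every constant Byzantine fraction below $\frac12$, and $t+n^{3/2}$ for every constant fraction strictly between $\frac12$ and $1$.

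The lower bound holds for randomized algorithms with arbitrarily many rounds, even if honest processors never err. More generally, when $h\le(\frac12-\varepsilon)n$ honest processors are guaranteed and $\Theta(h)$ are present, the optimal effort is $\tT(t+n\sqrt h)$. Below the threshold, our algorithm has work $\tO(t)$ and sends $\tO(n)$ messages with high probability. It also tolerates random errors and any number of crashes, provided that the average error probability stays bounded below $\frac12$. The average is taken over the live honest processors and a known number of potentially Byzantine ones, which count as always wrong.
\end{abstract}

\section{Introduction}

A network supercomputer distributes a large collection of tasks among machines that it does not control. Removing its master removes a bottleneck, but leaves the workers to decide among themselves which results to believe. Davtyan, Konwar, Russell, and Shvartsman~\cite{DKRS} showed that this can be done with nearly linear work and nearly linearly many messages, as long as the average probability of a wrong result among live workers stays below $\frac12$. They left open the treatment of stronger adversaries, lower bounds on work and messages, and bounds that depend on the actual number of crashes.

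Their workers may compute a task incorrectly, but they forward results faithfully and send only what the protocol prescribes. A cheating worker need do neither. It can forge the results of others, and it can send so many requests that an honest processor cannot afford to answer them all. Algorithms that withstand such workers without a trusted party or shared coins are known, and their work is nearly optimal even against a Byzantine majority~\cite{ACK}. However, they use all-to-all communication.

We ask when work and messages can \emph{both} be nearly linear. The answer is given by the threshold $\frac12$ of~\cite{DKRS}. Below it, Byzantine behavior costs polylogarithmic factors. Above it, the problem remains solvable, but for $t=n$ it costs an additional factor of about $\sqrt n$.

\p{Contributions.}
All results concern a synchronous system with private coins and no setup, and a static adversary with full information. Only honest processors are charged. The notations $\tO$ and $\tT$ hide powers of $\log t$, and the upper bounds hold with high probability (\whp{}).

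\begin{itemize}
\item[{\bf 1.}] We prove a trade-off between work and messages. Suppose that an algorithm is correct whenever at least $h\le(\frac12-\varepsilon)n$ processors are honest. If it performs at most $W$ tasks and sends at most $M\ge n$ messages when at most $2h$ processors are honest, then
\[
M\,(W+M\log h)=\Omega(n^2h)
\]
(Theorem~\ref{thm:lower}). The proof lets the adversary surround one processor with simulated honest groups. A static adversary must know beforehand which processors these simulations will use. We arrange this by an entropy argument and a fixed-point theorem.

\item[{\bf 2.}] We give a matching algorithm, \relay{}, for the case that $h$ honest processors survive and every honest error probability is bounded below $\frac12$ (Theorem~\ref{thm:relay}). With $\Theta(h)$ honest processors, and up to polylogarithmic factors:
\begin{itemize}
\item[$a)$] it attains the optimal effort $t+n\sqrt h$ for all $t\ge n$;
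\item[$b)$] for $t=n$ it attains the trade-off for all $M$ between $n$ and $n\sqrt h$.
\end{itemize}

\item[{\bf 3.}] We give an algorithm, \poll{}, with work $\tO(t)$ and $\tO(n)$ messages (Theorem~\ref{thm:poll}). It is given a bound $f$ on the number of Byzantine processors. It requires that the average error probability, with $f$ processors counted as always wrong, stay bounded below $\frac12$. Crashes are otherwise unrestricted. The results are output within $\tO(t/h)$ rounds, where $h$ is the unknown number of honest survivors.
\end{itemize}

For $f=0$, the last result replaces the factor $n^{\varepsilon}$ in the bounds of~\cite{DKRS} for polylogarithmically many survivors by a polylogarithm. For polynomially many survivors, the logarithmic factors of~\cite{DKRS} are smaller than ours. Our messages are also longer, up to $\tO(nt)$ bits. Both algorithms use fixed tables of polynomial size, which are obtained by the probabilistic method and are known to the adversary.

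\p{Prior work.}
Effort was introduced for the Do-All problem by Dwork, Halpern, and Waarts~\cite{DHW}. See~\cite{FG} for recent work on that problem with crashes, and~\cite{FGRS} for Byzantine faults. Supervised computing~\cite{AHK} tolerates an adversarial majority with the help of a reliable supervisor.

The closest work concerns the Download problem of Augustine et al.~\cite{ABM,ACK}, which is our problem when honest processors never err. For every constant Byzantine fraction below $1$, the algorithms of~\cite{ACK} perform $\tO(t/n)$ tasks per processor and send $\Omega(n^2)$ messages. Unlike ours, they tolerate adaptive corruption. We take from~\cite{ACK} the method of building claims on longer and longer intervals, and of settling conflicting claims by performing a task on which they differ.

Routing through fixed committees goes back to~\cite{DPPU,FS}. Pushing a value through sampled committees and confirming it by a random poll was developed in~\cite{KS,KLST,BGH}. In particular, Braud-Santoni, Guerraoui, and Huc~\cite{BGH} reach Byzantine agreement with nearly linear total communication against a Byzantine fraction below $\frac13$. They start from a partly random string shared by most processors. Our polling procedure needs no such string.

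Holtby, Kapron, and King~\cite{HKK} and Gelles and Komargodski~\cite{GK} prove polynomial lower bounds on the load of a processor in Byzantine agreement. In their model a processor also pays for listening, and chooses before each round whom it will listen to. Boyle, Cohen, and Goel~\cite{BCG} prove a lower bound for protocols that end with a single point-to-point round. For broadcast against a static adversary, Blum et al.~\cite{BBCL} prove an $\Omega(n^2/h)$ message bound, which is linear when $h=\Theta(n)$. Our bound is superlinear in that case, although receiving is free and the load may be distributed in any way. Its proof builds on the simulation arguments of~\cite{FLM,BBCL} and on the cut-and-paste property of transcripts~\cite{BJKS}.

\p{Document structure.}
Section~\ref{model} defines the models. Section~\ref{algorithm} describes the two algorithms, and Section~\ref{analysis} analyzes them. Section~\ref{lower} proves the lower bound and depends only on Section~\ref{model}, apart from its final corollary. Section~\ref{conclusion} lists open questions.

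\section{Model of Computation and Definitions}\label{model}

\p{System model.}
The processors $P=[n]$ are fully connected by reliable channels, and a receiver knows the sender of each message. In each synchronous round a processor sends messages, receives the messages of that round, and then computes. It performs at most one task per round, and other local computation is free. Processors have independent private coins, and no shared coins or keys. The number of rounds and the length of messages are bounded by arbitrary functions of $n$ and $t$. Throughout, $n$ is sufficiently large.

\p{Tasks.}
The $t\ge n$ tasks have binary results, which form an unknown vector $x\in\{0,1\}^t$. Any processor may perform any task any number of times. Every honest processor that does not crash must output $x$ and halt.

\p{Models of Adversity.}
Before the execution, and knowing the algorithm, the adversary chooses $x$ and a set $B$ of \emph{Byzantine} processors. The other processors are \emph{honest}. For each honest processor $i$ the adversary also chooses an error probability $p_i$, and possibly a round in which $i$ crashes. Each execution of a task by $i$ is wrong independently with probability $p_i$. In the round of its crash, $i$ sends an arbitrary subset of its messages. Let $L_r$ be the set of honest processors that have not crashed before round $r$.

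The adversary is computationally unbounded and may be randomized. It controls $B$, and sees all messages, including those of the current round, and all coins already tossed. Fix a known constant $\zeta\in(0,\frac12]$.

\begin{description}
\item[\emph{Model} \Fav{},] \emph{bounded average error.} A bound $f\ge|B|$ is known. In every round $r$, the set $L_r$ is nonempty and
\[
f+\sum_{i\in L_r}p_i\le\left(\tfrac12-\zeta\right)(f+|L_r|).
\]
\item[\emph{Model} \Fmj{},] \emph{a Byzantine majority is allowed.} At least $h$ honest processors never crash, where $h$ is known, and $p_i\le\frac12-\zeta$ for every honest $i$.
\end{description}

For $f=0$, the condition of \Fav{} is the one used in the analysis of~\cite{DKRS}. In general it implies
\begin{equation}\label{eq:margin}
|L_r|\ge(1+4\zeta)f
\qquad\mbox{and}\qquad
\sum_{i\in L_r}(1-2p_i)-f\ge2\zeta|L_r| .
\end{equation}

\p{Measures of efficiency.}
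\emph{Work} is the total number of rounds spent by honest processors before they crash or halt. (The lower bound counts only executions of tasks, which makes it stronger.) \emph{Message complexity} is the number of messages sent by honest processors. \emph{Effort} is the sum of the two. An event holds \whp{} if it fails with probability $O(1/n)$.

\section{Algorithm Description}\label{algorithm}

Both algorithms use a large constant $C$ that depends on $\zeta$. Both cut the tasks into $K$ \emph{blocks} of size at most $\lceil t/K\rceil$, where $K$ is a power of two. Merging adjacent blocks in pairs gives \emph{levels} with $K,K/2,\dots,1$ blocks. A \emph{claim} is a block together with proposed results for its tasks. It is \emph{true} if it agrees with $x$.

To \emph{sift} a set of claims on one block, repeat the following while two of them differ: \emph{look up} a task on which they differ, and discard the claims that contradict the outcome. Sifting $m$ claims takes fewer than $m$ lookups. If the lookups are correct and a true claim is present, it is the one that remains. Sifting the empty set yields an arbitrary claim.

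Every step below is allotted a fixed number of rounds. Malformed messages are ignored, and all data sent by one processor to another in one round forms one message.

\subsection{Algorithm \poll{} for Model \Fav{}}

Let $\sigma_0=\max\{(1+2\zeta)f,\frac12\}$. The algorithm runs one \emph{phase} for each \emph{scale} $\sigma=2^j\sigma_0$, starting with the smallest scale that is at least $n$ and halving down to $\sigma_0$. The scale is a guess at the number of running processors. In a phase, $S=2^\ell$ is the least power of two with $S\ge\max\{\sigma,1\}$, and
\[
d=C\ln^2n,\quad q=\min\{1,d/\sigma\},\quad\theta=q\sigma,\quad
\Delta=\lceil28\theta\rceil,\quad\rho=\lceil C\Delta\ln n\rceil .
\]
The number $K$ is the largest power of two not exceeding $\max\{1,S/(C\ln n)\}$. A phase consists of a computing stage and a polling stage.

\p{Local knowledge and state.}
A \emph{committee} is a subset of $P$ fixed at compile time. It is drawn by including each processor independently with probability $q$. There is a committee $Q_a$ for each $a\in\{0,1\}^\ell$, and polling uses $O(S^3)$ further committees. A processor runs a separate \emph{agent}, with independent coins, for each $Q_a$ to which it belongs. An agent holds one claim at a time.

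\p{Forwarding.}
Data travels down rooted trees that have a committee at each node. Each tree also has a committee of \emph{clients}. A client sends one \emph{packet}, bearing its name, to all members of the root. A member of the root accepts the packets that clients send under their own names. A member of another node accepts a packet if it is routed through that node and at least $\theta$ members of the parent sent it.

A member \emph{holds} one accepted packet per name. If it has accepted more than $\Delta$ names at that node, it holds none. In the next round it sends each packet it holds to all members of the children through which the packet is routed.

\p{Computing stage.}
This stage is given in Figure~\ref{fig:compute}. It uses two operations.

\begin{description}
\item[\emph{Lookup.}] An agent of $Q_a$ sends a task, or in step~1 a block, to all members of $Q_a$. A member serves these requests if they come from at most $\Delta$ members of $Q_a$. It performs each requested task $\lceil C\ln t\rceil$ times and reports the average of the outcomes, coded as $\pm1$. It repeats the report in $2\Delta+1$ consecutive rounds. In each of these rounds the agent takes the sign of the sum of the reports that lie in $[-1,1]$. The outcome is the majority of these signs.

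\item[\emph{Publish.}] For each $a$ there is a complete binary tree of depth $\ell$ with clients $Q_a$. Its node $b_1\dots b_i$ has the committee $Q_{b_1\dots b_ia_{i+1}\dots a_\ell}$. Each agent of $Q_a$ sends its claim down this tree, routed to all leaves. The \emph{table} of an agent of $Q_b$ consists of the claims that it holds at leaf $b$ of the $S$ trees. The table has $S\Delta$ positions, some of which may be empty.
\end{description}

\begin{figure}[t]
\hrule\medskip
\begin{enumerate}
\item Choose a random block of the first level, look it up, and adopt the resulting claim.
\item For each level with at least two blocks, in order:
\begin{enumerate}
\item \emph{Reinforce.} Repeat $\ell+1$ times: publish, and choose a random position of the new table. If it holds a claim on a block $I$, sample $\rho^2$ claims on $I$ from this table, sift them, and adopt the result.
\item \emph{Merge.} Choose a random block of the next level. For each of its halves, sample $\rho^2$ claims on that half from each of the $\ell+1$ tables that has any, and sift them all. Adopt the concatenation of the two results.
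\end{enumerate}
\item Publish, sample $\rho^2$ claims from the table, and sift them. The result is the agent's \emph{answer}.
\end{enumerate}
\hrule
\caption{The computing stage of \poll{} at one agent. Choices are uniform, and sampling is with replacement.}
\label{fig:compute}
\end{figure}

The Reinforce step makes an attack on one block self-defeating. The more false claims the block receives, the more honest agents examine it.

\p{Polling stage.}
Each processor now asks random committees $Q_a$ for their answers. Direct requests cannot be served, because every Byzantine processor could ask every committee. Requests therefore pass through gates, of which only a few are open.

There are $S$ \emph{launch trees}. Their leaves are called \emph{gates}. Each gate $z$ is also the root of a \emph{request tree}, whose client committee is denoted by $T_z$. All these trees are complete binary trees of depth $\ell$, with separately drawn node and client committees. Finally, leaf $a$ of each request tree has one additional child, whose committee is $Q_a$. The following steps run in $\lceil C\ln n\rceil$ independent parallel copies.

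\begin{enumerate}
\item Each client of each launch tree sends a packet routed to a uniformly random leaf.
\item A member of a gate $z$ that holds a packet becomes \emph{open} at $z$, and sends an invitation to all of $T_z$.
\item Each processor $v$ chooses a uniformly random \emph{target} $a$. Whenever $v\in T_z$ and at least $\theta$ members of $z$ have invited it, $v$ sends a packet routed to $Q_a$ down the request tree of $z$. At the root, only open members accept packets.
\item A member of $Q_a$ that holds a packet named $v$ sends its answer to $v$, in each of the last two rounds $r^*$ and $r^*+1$ of the phase.
\end{enumerate}

\p{Reaching Termination.}
A processor that has not yet produced an output \emph{outputs} $y$ if, for at least two thirds of its targets, at least $4\theta$ members sent it $y$ in round $r^*$. It continues to participate afterwards. It \emph{halts} if, for at least two thirds of its targets, at least $12\theta$ members answered in round $r^*+1$. In the last phase, $4\theta$ is replaced by $\theta$ and every processor halts.

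\subsection{Algorithm \relay{} for Model \Fmj{}}

This algorithm has an integer parameter $\lambda$ with $C\ln n\le\lambda\le\sqrt h$. It uses a fixed directed graph on $P$, drawn by including each ordered pair independently with probability $6\lambda/h$. Here $K$ is the largest power of two not exceeding $\lambda^2/(C\ln^2n)$. A processor looks up a task by performing it $\lceil C\ln t\rceil$ times and taking the majority. Each processor acts as follows.

\begin{enumerate}
\item Choose a random block of the first level, look it up, and adopt the resulting claim.
\item For each level with at least two blocks, in order:
\begin{enumerate}
\item Send the current claim to all out-neighbors.
\item Sift the received claims, one per in-neighbor, block by block. Send the resulting list, with at most one claim per block, to all out-neighbors.
\item Choose a random block of the next level. For each half, sift the claims on it in the lists of the in-neighbors. Adopt the concatenation.
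\end{enumerate}
\item Send the final claim to each processor independently with probability $\lambda/h$. Listen to each processor independently with probability $(C\ln n)/\lambda$. Sift the claims heard, output the result, and halt.
\end{enumerate}

\section{Algorithm Analysis}\label{analysis}

\subsection{Foundational Lemmas}

We use the following standard inequality.

\begin{lemma}[Chernoff bound]\label{chernoff}
Let $X$ be a sum of independent variables with values in $[0,1]$, and let $\mu=\mathbb E[X]$. For all $y>0$, $\Pr[|X-\mu|\ge y]\le2e^{-y^2/(2\mu+y)}$.
\end{lemma}

Fix a phase of \poll{}. Let $U_r$ be the set of honest processors that have neither crashed nor halted before round $r$. Here $r$ runs from the first round of the phase to $r^*+2$, and we disregard halting at the end of this phase. Crashes are chosen in advance, so these sets are determined when the phase begins. In Lemmas~\ref{lem:table}--\ref{lem:cost} we assume that
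\begin{equation}\label{eq:inv}
|B|+|U_r|\le27\sigma\quad\mbox{for all such $r$.}
\end{equation}
The proof of Theorem~\ref{thm:poll} shows that this holds in every phase \whp{}.

Call a committee $Q$ \emph{typical} if
$\bigl|\sum_{i\in Q}\varphi(i)-q\sum_{i\in P}\varphi(i)\bigr|\le\zeta\theta/4$
for each of the functions $\varphi(i)=\mathbf 1_B(i)$, $\mathbf 1_{U_r}(i)$, and $p_i\mathbf 1_{U_r}(i)$. Since $|B|\le\sigma/(1+2\zeta)\le(1-\zeta)\sigma$, a typical committee satisfies
\begin{equation}\label{eq:typ}
|Q\cap B|<\theta,\qquad|Q\cap(B\cup U_r)|\le28\theta,\qquad
|Q\cap U_r|\ge\theta\ \mbox{ if }|U_r|\ge(1+\zeta)\sigma .
\end{equation}

\begin{lemma}\label{lem:table}
With probability $1-O(n^{-2})$, the committees of a phase have the following properties, simultaneously for all $B$, all $p_i$, and all decreasing sequences $(U_r)$ that satisfy~(\ref{eq:inv}).
\begin{itemize}
\item[(a)] Every committee has at most $2qn$ members. Every processor is in at most $2qS$ of the committees $Q_a$, and is in $T_z$ for at least $qS/2$ gates $z$ of each launch tree.
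\item[(b)] At most $S/(10^4(\ell+1))$ committees are not typical.
\item[(c)] For $j\ge S$, any $j$ committees $Q$ satisfy $\sum_Q|Q\cap U_r|\le200jd$.
\end{itemize}
\end{lemma}

\begin{proof}
If $q=1$, every committee equals $P$ and the claims are immediate. Let $q<1$, so that $\theta=d$. The expectations in (a) are at least $d/2$, so (a) follows from Lemma~\ref{chernoff}.

For (b), round each $p_i$ down to a multiple of $\zeta/1000$. If the rounded functions all deviate by at most $\zeta\theta/8$, then the committee is typical, since rounding contributes at most $(28+27)\theta\zeta/1000$. A rounded configuration is described by listing at most $27\sigma$ processors, each with its rounded probability and with either a mark for $B$ or its position in the chain of distinct sets $U_r$. Hence there are $e^{O(\sigma\log n)}$ configurations.

Fix one of them. Each of the $O(n^3)$ committees violates one of its $O(n)$ rounded conditions with probability $O(n)e^{-\Omega(d)}$, independently of the other committees. Let $k=\Omega(\sigma/\log n)$ be the least integer exceeding the bound in (b). The probability of $k$ violating committees is at most $(O(n^4)e^{-\Omega(d)})^k=e^{-\Omega(C\sigma\log n)}$. For large $C$, a union bound over the configurations proves (b).

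In (c), a fixed sum has mean at most $27jd$, and exceeds $200jd$ with probability at most $2e^{-100jd}$. There are $e^{O(j\log n)}$ choices of the set and the committees.
\end{proof}

Fix committees with these properties. Call the members of $U_{r^*}$ \emph{survivors}, and call the phase \emph{populated} if $|U_{r^*}|\ge(1+\zeta)\sigma$.

\begin{lemma}\label{lem:forward}
In a populated phase, let a surviving client of a tree send a packet routed through a node $w$. Suppose that the client committee and all committees from the root to $w$ are typical. For a request tree, suppose also that all survivors at the root are open. Then all survivors at $w$ hold the packet.
\end{lemma}

\begin{proof}
By~(\ref{eq:typ}), a packet accepted by an honest member below the root was held by an honest member of the parent. So every packet accepted by an honest member on the path was sent by a client under its own name. There are at most $\Delta$ such names, and an honest name appears with only one packet. Thus no survivor drops the given packet. Each committee on the path has at least $\theta$ survivors, and the claim follows by induction along the path.
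\end{proof}

\subsection{Analysis for Model \Fav{}}

Call a pair $(a,b)$ \emph{good} if all committees on the path to leaf $b$ in the publishing tree of $a$ are typical. A committee lies on at most $(\ell+1)S$ of the $S^2$ paths, so at most $S^2/10^4$ pairs are not good. Call $a$, and also $Q_a$, \emph{central} if at most $S/50$ pairs $(a,b)$ and at most $S/50$ pairs $(b,a)$ are not good. At least $0.99S$ indices are central, and central committees are typical.

\begin{lemma}\label{lem:compute}
Suppose that the phase is populated and that no honest processor halted in an earlier phase. Then \whp{} every surviving agent of a central committee has the answer $x$.
\end{lemma}

\begin{proof}
We first show that the lookups of such an agent are correct. Let $Q$ be its committee. By~(\ref{eq:typ}), every running honest member of $Q$ serves the request. Since nobody has halted, $U_r=L_r$. By typicality and~(\ref{eq:margin}), for $r\le r^*$,
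\[
\sum_{i\in Q\cap U_r}(1-2p_i)-|Q\cap B|\ \ge\ 2\zeta q|U_r|-\zeta\theta\ \ge\ \zeta\theta .
\]
All honest reports are within $\zeta/60$ of their expectations \whp{}, so their total deviation is less than $\zeta\theta/2$. The sign is therefore correct in every reporting round in which no member of $Q$ crashes. This covers all but at most $\Delta$ of the $2\Delta+1$ rounds.

Choose one surviving agent in each central committee, and call it a \emph{representative}. We show that \whp{}, at the start of each level, every block has a true claim at some representative. At the first level this holds because either $K=1$, or at least $0.99S$ representatives choose among $K\le S/(C\ln n)$ blocks.

Fix a block $I$, and a Reinforce iteration in which $k\ge1$ representatives publish the true claim on $I$. By Lemma~\ref{lem:forward}, each of these $k$ claims reaches at least $0.97S$ representatives. There are at most $S$ representatives, so at least $0.9S$ of them receive $k/2$ or more of these claims. Call such a representative \emph{crowded} if its table has more than $\rho k$ claims on $I$, and \emph{informed} otherwise.

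The tables are fixed before the agents choose their positions and samples. A crowded representative with $m$ claims on $I$ chooses $I$ and samples a true claim with probability at least
\[
\frac m{S\Delta}\left(1-e^{-\rho k/(2m)}\right)\ \ge\ \frac m{S\Delta}\cdot\frac{\rho k}{4m}\ =\ \frac{\rho k}{4S\Delta}.
\]
Suppose that at least $0.2S$ representatives are crowded. Their choices are independent, and the expected number of successes is at least $(C/20)k\ln n$. Then \whp{} at least $2k$ representatives adopt the true claim on $I$. This doubling cannot occur in all $\ell+1$ iterations, since $2^{\ell+1}>S$. Hence \whp{} there is an iteration in which at least $0.7S$ representatives are informed about $I$.

In the table of an informed representative, at least a $1/(2\rho)$ fraction of the claims on $I$ are true. A sample of $\rho^2$ claims misses them with probability at most $e^{-\rho/2}$. For any block of the next level, at least $0.4S$ representatives have been informed about both halves. At least one of them chooses this block \whp{}, and all who do so obtain its true claim \whp{}. This completes the induction.

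The last level has one block, so at least $0.4S$ representatives publish $x$ in step~3. A surviving agent of a central committee receives at least $0.38S$ of these claims, among at most $S\Delta$ claims in all. Its sample contains $x$ \whp{}.
\end{proof}

\begin{lemma}\label{lem:deliver}
At least two thirds of the targets of each honest processor are central \whp{}. If the phase is populated, then \whp{}, for every survivor $v$ and every central target $a$ of $v$, all survivors in $Q_a$ hold a packet named $v$.
\end{lemma}

\begin{proof}
The first claim follows from Lemma~\ref{chernoff}. For the second, call a launch tree \emph{clean} if all node and client committees of it and of its request trees, other than the $Q_a$, are typical. By Lemma~\ref{lem:table}(b), at least $S/2$ launch trees are clean.

Fix a surviving client in each clean tree. By Lemma~\ref{lem:forward}, all survivors at the gate $z$ that it chooses become open. By Lemma~\ref{lem:table}(a), $v\in T_z$ with probability at least $q/2$, independently for different trees. So $v$ belongs to $T_z$ for one of these gates: always if $q=1$, and otherwise except with probability $(1-q/2)^{S/2}\le e^{-d/4}$. Then $v$ receives at least $\theta$ invitations from $z$, and Lemma~\ref{lem:forward} applies to its packet in the request tree of $z$.
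\end{proof}

\begin{lemma}\label{lem:cost}
The phase lasts $\tO(t/\sigma)$ rounds, and the honest processors send $\tO(n)$ messages in it, whether or not it is populated.
\end{lemma}

\begin{proof}
Note that $qS\le2d$. So a processor runs $O(d)$ agents, and serves $O(d\Delta)$ requests in each lookup. The first lookup concerns $\tO(t/\sigma)$ tasks. The remaining $\tO(1)$ lookups concern one task each. This gives the duration. The computing stage has $\tO(1)$ communication rounds, and in each of them an agent writes to at most two committees. By~(\ref{eq:inv}), this makes $\tO(\sigma qn)=\tO(n)$ messages.

Now consider one copy of the polling stage. A packet held by an honest member at a child of a typical node is held by an honest member of that node. Therefore every packet held by an honest member can be traced back to an honest holder at an \emph{origin}, that is, at a root or at a child of an atypical node.

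The launch trees have at most $3S$ origins. By Lemma~\ref{lem:table}(c), these have $O(Sd)$ running honest members in total, counted once per origin. Each holds at most $\Delta=O(d)$ packets, and each packet is confined to one path. Thus $\tO(S)$ launch nodes have an honest holder, and $O(Sd^2)$ gates have an open honest member.

An honest client writes only to a gate that is atypical or has an open honest member. By Lemma~\ref{lem:table}(c), there are $O(Sd^3)$ such pairs of a client and a gate. In the request trees, $O(Sd^2)$ origins have honest holders. As before, they hold $O(Sd^4)$ packets, so $\tO(S)$ request nodes have an honest holder.

Each of these nodes that is a copy of some $Q_a$ sends $O(qn\Delta)$ answers. The other nodes with honest holders have $\tO(S)$ running honest members in total, again by Lemma~\ref{lem:table}(c). Each such member sends $O(qn)$ messages. So does each of the $O(Sd)$ honest clients of launch trees, and each client for each gate to which it writes. The total is $\tO(Sqn)=\tO(n)$.
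\end{proof}

\begin{theorem}\label{thm:poll}
In model \Fav{}, let $h$ be the number of honest processors that never crash. In algorithm \poll{}, \whp{} each of them outputs $x$ within $\tO(t/h)$ rounds and eventually halts, the work is $\tO(t)$, and the message complexity is $\tO(n)$.
\end{theorem}

\begin{proof}
Condition~(\ref{eq:inv}) holds in the first phase. Suppose that it holds at scale $\sigma$. If $|U_{r^*+2}|\ge13\sigma$, then every central committee has at least $12\theta$ members in $U_{r^*+2}$. By Lemma~\ref{lem:deliver}, all running honest processors then halt. Otherwise fewer than $26(\sigma/2)$ of them enter the next phase, if there is one, and $|B|\le\sigma/2$. So~(\ref{eq:inv}) holds throughout \whp{}. Summing Lemma~\ref{lem:cost} over the $O(\log n)$ phases gives the bounds on work and messages.

For correctness, consider a phase, other than the last, before which no honest processor has halted. Suppose that an honest processor outputs $y$. Then at least $4\theta$ members of some central target sent it $y$, and more than $3\theta$ of them are in $U_{r^*}$. By typicality $|U_{r^*}|\ge2\sigma$. So the phase is populated, and $y=x$ by Lemma~\ref{lem:compute}.

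Suppose next that an honest processor halts in this phase. Then some central committee has more than $11\theta$ members in $U_{r^*+1}$, so $|U_{r^*+1}|\ge10\sigma$. Every central committee therefore has at least $4\theta$ honest members that complete round $r^*$. By Lemmas~\ref{lem:compute} and~\ref{lem:deliver}, every running honest processor has output $x$ by the end of this phase.

It remains to consider the case that nobody halts before the last phase. We have $|L_r|\ge(1+\zeta)\sigma_0$ for all $r$, by~(\ref{eq:margin}) if $f\ge1$, and because $L_r\ne\emptyset$ if $f=0$. By the same two lemmas, each central target sends $x$ from at least $\theta$ members, and any other vector from fewer than $\theta$. So every running honest processor outputs $x$.

Finally, let $\sigma$ be the scale of the first phase in which an honest processor halts. In that phase $U_r=L_r$, so $h\le27\sigma$. The phases up to and including it last $\tO(t/\sigma)=\tO(t/h)$ rounds.
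\end{proof}

\subsection{Failure Model \Fmj{}}

\begin{lemma}\label{lem:graph}
The graph of \relay{} has the following properties \whp{}. All in-degrees and out-degrees are at most $12\lambda n/h$. Every set $H$ of $h$ processors has a subset $H'$ of size at least $h/2$ in which each vertex is reached, by two-edge walks within $H'$, from at least $\lambda^2/(10\ln n)$ vertices.
\end{lemma}

\begin{proof}
The degree bound follows from Lemma~\ref{chernoff}. The graph also has the next two properties \whp{}.

(i) If $X$ and $Y$ are disjoint sets of sizes $\lceil h/2\rceil$ and $\lfloor h/2\rfloor$, then at least $\lambda|X|$ edges go from $Y$ to $X$. The mean is at least $2\lambda|X|$, so each of the at most $n^h$ pairs fails with probability at most $2e^{-\lambda h/10}$.

(ii) If $|X|=\lambda$ and $|Y|=y\ge\lambda$, then at most $10y\ln n$ edges go from $Y$ to $X$. The mean is at most $6y$, since $\lambda^2\le h$. So each of the at most $n^{2y}$ pairs fails with probability at most $n^{-4y}$.

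Starting from $H$, repeatedly delete a vertex that has fewer than $\lambda$ in-neighbors among the remaining vertices. By (i), the process stops before $\lceil h/2\rceil$ deletions. Let $H'$ be what remains. For $v\in H'$, let $X$ consist of $\lambda$ of its in-neighbors in $H'$, and let $Y$ be the set of all in-neighbors of $X$ in $H'$. Then $|Y|\ge\lambda$, and at least $\lambda^2$ edges go from $Y$ to $X$. The claim follows from (ii).
\end{proof}

\begin{theorem}\label{thm:relay}
For every $1\le\lambda\le\sqrt h$, the problem can be solved in model \Fmj{} \whp{} in $\tO(t/\lambda^2+n/\lambda)$ rounds, with $\tO(\lambda n/h)$ messages sent by each honest processor.
\end{theorem}

\begin{proof}
Round $\lambda$ down to an integer. If $\lambda<C\ln n$, let every processor look up all tasks. Otherwise run \relay{} on a graph as in Lemma~\ref{lem:graph}. Let $H$ be a set of $h$ honest processors that never crash. All honest lookups are correct \whp{}.

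We show that at each level all members of $H'$ hold true claims. This is so at the first level. Fix a level at which it holds, a block $I$ of that level, and $v\in H'$. At least $\lambda^2/(10\ln n)\ge(C/10)K\ln n$ members of $H'$ reach $v$ by two-edge walks within $H'$. One of them has chosen $I$ \whp{}. Its true claim survives sifting at the middle vertex and reaches $v$. Hence $v$ obtains the true claim on whichever block it chooses next.

In step~3, a given processor hears $x$ from each member of $H'$ independently with probability $(C\ln n)/h$. So it hears $x$ \whp{}, and outputs it.

Step~1 takes $\tO(t/\lambda^2)$ lookups. Each level takes $O(\lambda n/h)\le O(n/\lambda)$ lookups and $O(\lambda n/h)$ messages per processor. Step~3 takes $\tO(n/\lambda)$ lookups and $O(\lambda n/h)$ messages per processor \whp{}.
\end{proof}

\subsection{Finalizing Algorithm Parameterization}

Each requirement on $C$ above is a lower bound that depends only on $\zeta$, so one constant serves throughout. There are polynomially many (in $t$) bad events concerning reports and lookups, each of probability $t^{-\Omega(C)}$. There are polynomially many (in $n$) other bad events, each of probability $n^{-\Omega(C)}$ given the past. Thus all the statements hold together \whp{}. The committees and the graph are drawn once, and the properties in Lemmas~\ref{lem:table} and~\ref{lem:graph} hold for all later choices of the adversary.

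\section{Lower Bound for Model \Fmj{}}\label{lower}

In this section honest processors neither err nor crash.

\begin{theorem}\label{thm:lower}
Fix $\varepsilon\in(0,\frac12)$, and let $2\le h\le(\frac12-\varepsilon)n$ and $M\ge n$. Suppose that an algorithm has the following properties.
\begin{itemize}
\item[(i)] If at least $h$ processors are honest, then with probability at least $0.99$ they all output $x$.
\item[(ii)] If between $h$ and $2h$ processors are honest, then with probability at least $0.99$ they perform at most $W$ tasks and send at most $M$ messages in total.
\end{itemize}
Then $W\ge t/2$ and $M(W+M\log h)=\Omega(n^2h)$.
\end{theorem}

Let $\mathbf e_\tau$ be the vector whose only $1$ is in position $\tau$. The first bound is simple. Let $h$ processors be honest, let the others be silent, and let $x=0$. For uniformly random $\tau$, with probability at least $0.98(1-W/t)$ the honest processors output $0$ without performing task $\tau$. They then do the same when $x=\mathbf e_\tau$. By (i), $W\ge t/2$.

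The plan for the second bound is as follows. A processor $v$ is led to believe that $x=0$, while an honest group $G$ knows that $x=\mathbf e_\tau$. The processor hears from $N$ versions of $G$, each with its own $\tau$, and cannot afford to check them all. The group hears from $N$ versions of $v$, and cannot afford to serve them all. To stage both deceptions at once, the adversary must corrupt every member of $G$ that a false version uses. We therefore need false versions that fix a small set of members in advance and still resemble the real ones.

\p{Parameters.}
Let $\delta=1/20$, $g=\lceil(1+\varepsilon)h\rceil$, and $k=\lfloor n/g\rfloor$. Then $3\le g\le2h$ and $k\ge2$. Fix $k$ disjoint \emph{groups} of $g$ processors. The remaining processors are always Byzantine and silent. Let $\Lambda=g(k-1)\ge n/4$, and
\[
s=\left\lceil\frac M{\delta\Lambda}\right\rceil,\qquad
N=\left\lceil\frac{s\ln g}{\delta^2}+\frac W{\delta\Lambda}\right\rceil .
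\]
Since $M\ge n$, we have $Ns=O(M(W+M\log h)/n^2)$. It therefore suffices to derive a contradiction from the assumption $Ns\le\min\{\varepsilon/2,\delta\}\,h$. This assumption gives
\begin{equation}\label{eq:small}
2Ns\le\varepsilon h\qquad\mbox{and}\qquad kN\le\delta t .
\end{equation}

\p{Links and strategies.}
A \emph{link} is a pair $e=(v,G)$, where $G$ is a group and $v$ belongs to another group. We view a link as a two-party conversation. Let $R$ bound the number of rounds of the algorithm. In each round $r\le R$, the \emph{$v$-side} chooses the messages from $v$ to the members of $G$. Simultaneously, the \emph{$G$-side} chooses the messages from the members of $G$ to $v$. In round $R+1$, the $G$-side announces a \emph{label} $\tau\in[t]$. There are finitely many possible transcripts.

A \emph{strategy} for one side gives the distribution of its move in each round as a function of the earlier rounds. Any randomized machine that plays one side defines a strategy. Write $\tr\alpha\beta$ for the distribution of the transcript when $\alpha$ plays the $v$-side and $\beta$ plays the $G$-side. Write $\TV$ for total variation distance.

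\begin{lemma}\label{lem:paste}
For all strategies $\alpha,\hat\alpha$ of the $v$-side and $\beta,\hat\beta$ of the $G$-side,
\[
\TV(\tr\alpha\beta,\tr{\hat\alpha}{\hat\beta})\le
\TV(\tr\alpha\beta,\tr{\hat\alpha}\beta)+\TV(\tr\alpha\beta,\tr\alpha{\hat\beta}).
\]
\end{lemma}

\begin{proof}
The probability of a transcript is a product of one factor for each side. Thus, if $\tr{\hat\alpha}\beta$ and $\tr\alpha{\hat\beta}$ have densities $u$ and $w$ on the support of $\tr\alpha\beta$, then $\tr{\hat\alpha}{\hat\beta}$ has density $uw$ there. The three distances are the expectations under $\tr\alpha\beta$ of $(1-uw)^+$, $(1-u)^+$, and $(1-w)^+$. For $u,w\ge0$, the first is at most the sum of the other two.
\end{proof}

Call a deterministic strategy \emph{sparse} if there is a set of at most $s$ members of $G$, its \emph{support}, such that on all histories it sends messages only on the channels between $v$ and this set. For the $G$-side we also require that it always announce the same label. Let $\mathcal A_e$ be the set of distributions on sparse $v$-side strategies. Let $\mathcal B_e$ be the set of distributions on sparse $G$-side strategies under which the label is uniform. These sets are nonempty, compact, convex, and finite-dimensional.

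To \emph{multiplex} one of these distributions, draw $N$ strategies from it independently, and place them in \emph{slots} $1,\dots,N$. Each slot hears all messages of the opposite side and proposes messages of its own. A message is sent on a channel in a round if exactly one slot proposes a message on that channel in that round. The transcript of a slot consists of its own proposals and the moves of the opposite side.

\p{Two families of executions.}
Let $\alpha\in\prod_e\mathcal A_e$ and $\beta\in\prod_e\mathcal B_e$.
\begin{itemize}
\item In $\mathsf E_A(\beta)$, the honest set is the group $A$, and $x=0$. On each link $e=(v,G)$ with $v\in A$, the adversary plays the $G$-side by multiplexing $\beta_e$.
\item In $\mathsf F_G(\alpha)$, the honest set is the group $G$, and $x=\mathbf e_\tau$ for uniformly random $\tau$. On each link $e=(v,G)$, the adversary plays the $v$-side by multiplexing $\alpha_e$. The label of the $G$-side is defined to be $\tau$.
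\end{itemize}
The draws on different links are independent. Each execution involves $\Lambda$ links, and (i) and (ii) apply to it.

Fix $e=(v,G)$ with $v\in A$. If we remove slot $1$ of link $e$ from $\mathsf E_A(\beta)$, the rest of the execution is a machine that plays the $v$-side against whatever is put in that slot. Call this machine $\hat\alpha_e$; it depends on $\beta$. The transcript of slot $1$ in $\mathsf E_A(\beta)$ has distribution $\tr{\hat\alpha_e}{\beta_e}$. In the same way, removing slot $1$ of $e$ from $\mathsf F_G(\alpha)$ leaves a $G$-side machine $\hat\beta_e$, which depends on $\alpha$.

Let $\omega_e$ be the probability that $v$ writes to more than $s$ members of $G$ in $\mathsf E_A(\beta)$. Let $\omega'_e$ be the probability that more than $s$ members of $G$ write to $v$ in $\mathsf F_G(\alpha)$. When at most $M$ messages are sent, this happens on at most $M/s\le\delta\Lambda$ links. So each of $\omega_e$ and $\omega'_e$ has average at most $2\delta$ over all links.

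The next lemma says that, as seen from one slot, an honest side might as well have chosen its support in advance.

\begin{lemma}\label{lem:commit}
For all $\alpha$, $\beta$, and $e$, there exist $\alpha'\in\mathcal A_e$ and $\beta'\in\mathcal B_e$ such that
\[
\TV(\tr{\alpha'}{\beta_e},\tr{\hat\alpha_e}{\beta_e})\le\delta+\omega_e,
\qquad
\TV(\tr{\alpha_e}{\beta'},\tr{\alpha_e}{\hat\beta_e})\le\delta+\omega'_e .
\]
\end{lemma}

\begin{proof}
We construct $\beta'$ from $\mathsf F_G(\alpha)$. On link $e$, let $Y_r$ be the move of the honest side in round $r\le R+1$. Let $X^j_r$ be the move of slot $j$, and let $X_r=(X^1_r,\dots,X^N_r)$. Let $\pi^j_r=(X^j_{<r},Y_{<r})$ be the transcript of slot $j$ before round $r$. Let $Z$ be the set of members of $G$ whose channels the honest side uses, or the symbol $*$ if there are more than $s$ of them. Measuring entropy in nats,
\[
H(Z)\le\ln\bigl((g+1)^s+1\bigr)\le2s\ln g .
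\]

Put $\Phi_r=(\tau,Y_{\le r},X_{<r})$. Consider the joint probability of $N$ given slot strategies and a value of $\Phi_r$. It is the product of three terms: the prior probabilities of the strategies; the indicators that each strategy $j$ is consistent with $\pi^j_r$; and the probability that the honest side produces $(\tau,Y_{\le r})$ when fed $X_{<r}$. The last term does not depend on the strategies. Hence, given $\Phi_r$, the moves $X^1_r,\dots,X^N_r$ are independent, and the distribution of $X^j_r$ depends only on $\pi^j_r$. It follows that
\[
\sum_{j=1}^NI(X^j_r;\tau,Z,Y_r\mid\pi^j_r)
\le\sum_{j=1}^NI(X^j_r;Z,\Phi_r\mid\pi^j_r)
=\sum_{j=1}^NI(X^j_r;Z\mid\Phi_r)
\le I(X_r;Z\mid\Phi_r).
\]
The last term is $H(Z\mid\Phi_r)-H(Z\mid\Phi_r,X_r)$. Since $\Phi_{r+1}$ determines $(\Phi_r,X_r)$, these terms sum to at most $H(Z)$ over all rounds. The slots are symmetric, so
\begin{equation}\label{eq:info}
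\sum_rI(X^1_r;\tau,Z,Y_r\mid\pi^1_r)\le H(Z)/N\le2\delta^2 .
\end{equation}

Define a $G$-side machine as follows. It first draws $(\tau,Z)$ from its distribution in $\mathsf F_G(\alpha)$. In round $r\le R$ it moves according to $\Pr[Y_r\mid\tau,Z,\pi^1_r]$, and stays silent if the condition has probability zero. Finally it announces $\tau$.

Let $\mu$ be the distribution of $(\tau,Z)$ and the transcript of slot $1$ in $\mathsf F_G(\alpha)$. Let $\nu$ be the corresponding distribution when the new machine plays against $\alpha_e$. With all probabilities taken in $\mathsf F_G(\alpha)$,
\begin{align*}
\mu&=\Pr[\tau,Z]\prod_r\Pr[Y_r\mid\tau,Z,\pi^1_r]\,\Pr[X^1_r\mid\tau,Z,Y_r,\pi^1_r],\\
\nu&=\Pr[\tau,Z]\prod_r\Pr[Y_r\mid\tau,Z,\pi^1_r]\,\Pr[X^1_r\mid\pi^1_r]
\end{align*}
on the support of $\mu$. So the relative entropy $D(\mu\|\nu)$ equals the left side of~(\ref{eq:info}). By Pinsker's inequality, $\TV(\mu,\nu)\le\sqrt{D(\mu\|\nu)/2}\le\delta$.

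Now make the machine send no messages when $Z=*$. This changes $\nu$ by at most $\omega'_e$. The machine then uses only a set of at most $s$ members that it has drawn at the start. Fixing its coins in advance expresses it as an element $\beta'$ of $\mathcal B_e$.

The construction of $\alpha'$ from $\mathsf E_A(\beta)$ is the same, with the sides exchanged and the variable $\tau$ omitted. The labels of the slots are then their moves $X^j_{R+1}$.
\end{proof}

The imitation of each side depends on the imitation of the other. We resolve this with Kakutani's theorem~\cite{Kak}: a set-valued map from a nonempty compact convex subset of $\mathbb R^m$ to itself has a fixed point if its graph is closed and its values are nonempty and convex.

\begin{lemma}\label{lem:fixed}
There exist $\alpha$ and $\beta$ for which the average over all links $e$ of
$\TV(\tr{\hat\alpha_e}{\beta_e},\tr{\hat\alpha_e}{\hat\beta_e})$ is at most $9\delta$.
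\end{lemma}

\begin{proof}
Map $(\alpha,\beta)$ to the set of all $(\alpha',\beta')\in\prod_e\mathcal A_e\times\prod_e\mathcal B_e$ such that, for every $e$, the components $\alpha'_e$ and $\beta'_e$ minimize the two distances in Lemma~\ref{lem:commit}. All transcript probabilities are polynomials in the coordinates of $\alpha,\beta,\alpha',\beta'$. So the distances are jointly continuous, and the map has a closed graph and nonempty values. The distances are convex in $\alpha'_e$ and $\beta'_e$, so the values are convex.

Let $(\alpha,\beta)$ be a fixed point. Then Lemma~\ref{lem:commit} holds with $\alpha'=\alpha_e$ and $\beta'=\beta_e$. By Lemma~\ref{lem:paste} and the triangle inequality, the distance in the statement is at most $2(\delta+\omega_e)+(\delta+\omega'_e)$. Its average is at most $9\delta$.
\end{proof}

\noindent{\bf Proof of Theorem~\ref{thm:lower}.}
Take $\alpha$ and $\beta$ from Lemma~\ref{lem:fixed}. For a link $e=(v,G)$, say that $v$ is \emph{fooled} in a run of $\hat\alpha_e$ if it outputs $0$ and never performs the task whose index is announced as the label.

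First consider $\mathsf E_A(\beta)$. Each $v\in A$ faces $(k-1)N$ slots with independent uniform labels. By~(\ref{eq:small}), a given slot shares its label with another slot of the same processor with probability at most $\delta$. With probability at least $1-\delta$, all members of $A$ output $0$ and together perform at most $W$ tasks. In that case at most $W\le\delta\Lambda N$ of the $\Lambda N$ slots have an unshared label whose task is performed by their processor. By the symmetry of the slots, $v$ is fooled when $\hat\alpha_e$ plays against $\beta_e$ with probability at least $1-3\delta$, on average over $e$.

Given the transcript, the distribution of the internal run of $\hat\alpha_e$ does not depend on its opponent. The label is part of the transcript. Hence, by Lemma~\ref{lem:fixed}, there is a link $e=(v,G)$ on which $v$ is fooled with probability at least $1-12\delta=0.4$ when $\hat\alpha_e$ plays against $\hat\beta_e$. Let $A$ be the group of $v$.

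It remains to stage this conversation with a static adversary. The adversary draws $\tau$ uniformly and sets $x=\mathbf e_\tau$. It draws all slot strategies inside $\hat\alpha_e$ and $\hat\beta_e$. Let $D\subseteq G$ be the union of the supports of slots $2,\dots,N$ of link $e$ in both machines. By~(\ref{eq:small}), $|D|\le2Ns\le\varepsilon h$. The adversary corrupts all processors outside $\{v\}\cup(G\setminus D)$. This leaves at least $h$ honest processors.

The real processor $v$ takes the place of $v$ in $\hat\alpha_e$, and the real members of $G\setminus D$ take their places in $\hat\beta_e$. The adversary simulates everything else: the processors $A\setminus\{v\}$ with results $0$, the processors $D$ with results $\mathbf e_\tau$, and all slots. It can do so because it sees all messages. Byzantine processors send to $v$ what $\hat\alpha_e$ prescribes, and to $G\setminus D$ what $\hat\beta_e$ prescribes.

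Messages within $G\setminus D$ are delivered as in $\hat\beta_e$. The only other channels that the adversary does not control join $v$ to a processor $u\in G\setminus D$. None of the slots $2,\dots,N$ ever proposes a message on these channels. Multiplexing therefore delivers exactly what the real sender sends, as the real channel does.

Thus the execution coincides with the conversation between $\hat\alpha_e$ and $\hat\beta_e$ until $v$ performs task $\tau$, the only task on which $0$ and $\mathbf e_\tau$ differ. With probability at least $0.4$, processor $v$ never does so and outputs $0\ne x$. This contradicts (i).\hfill$\Box$

\begin{corollary}\label{cor}
Suppose that honest processors neither err nor crash.
\begin{itemize}
\item[(a)] Fix $\varepsilon>0$ and let $2\le h\le(\frac12-\varepsilon)n$. Among algorithms that tolerate $n-h$ Byzantine processors, the optimal effort in executions with at most $2h$ honest processors is $\tT(t+n\sqrt h)$.
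\item[(b)] Fix $\kappa\in(0,1)$. Against at most $\kappa n$ Byzantine processors, the optimal effort is $\tT(t)$ if $\kappa<\frac12$, and $\tT(t+n^{3/2})$ if $\kappa>\frac12$.
\end{itemize}
\end{corollary}

\begin{proof}
If the effort in (a) is at most $E$ \whp{}, apply Theorem~\ref{thm:lower} with $W=E$ and $M=\max\{E,n\}$. It gives $E\ge t/2$, so $M\le2E$, and then $E=\Omega(t+n\sqrt{h/\log h})$. Theorem~\ref{thm:relay} with $\lambda=\sqrt h$ gives the upper bound. For $\kappa>\frac12$, apply the same two theorems with $h=\lceil(1-\kappa)n\rceil$. For $\kappa<\frac12$, the upper bound is Theorem~\ref{thm:poll}, and the argument for $W\ge t/2$ applies with all processors honest.
\end{proof}

For $t=n$ and at most $2h$ honest processors, Theorem~\ref{thm:relay} gives $M=\tO(\lambda n)$ and $W=\tO(nh/\lambda)$ for every $1\le\lambda\le\sqrt h$. So in this case the whole trade-off is tight for $n\le M\le n\sqrt h$, up to polylogarithmic factors.

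\section{Conclusion}\label{conclusion}

Against a static full-information adversary, and without setup, the cost of decentralized network supercomputing changes sharply at the fraction $\frac12$. Below it, nearly linear work and message complexity survive Byzantine behavior, random errors, and crashes together. Above it, $n$ tasks require effort $\tT(n^{3/2})$.

Our results do not determine the effort when the Byzantine fraction is $\frac12\pm o(1)$. The adversary of the lower bound reads messages between honest processors, so the proof does not cover private channels. The algorithms rely on faults being chosen in advance, and we have not optimized their logarithmic factors or message lengths. It would also be of interest to find the full trade-off for $t\gg n$, and to remove the need to know $f$.

\end{document}
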